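\documentclass[a4paper]{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[margin=1in]{geometry}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}

\newcommand{\mca}{\mathcal{A}}
\newcommand{\mcc}{\mathcal{C}}
\newcommand{\mcd}{\mathcal{D}}
\newcommand{\mch}{\mathcal{H}}
\newcommand{\mci}{\mathcal{I}}
\newcommand{\mcl}{\mathcal{L}}
\newcommand{\mcp}{\mathcal{P}}
\newcommand{\mcq}{\mathcal{Q}}
\newcommand{\mcr}{\mathcal{R}}
\newcommand{\mct}{\mathcal{T}}
\newcommand{\mbbr}{\mathbb{R}}
\newcommand{\ZZ}{\mathbf{Z}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\TOD}{\overset{d}\to}
\newcommand{\TOP}{\overset{P}\to}

\begin{document}

\title{Asymptotically efficient estimation for nonsynchronously observed diffusion processes with long gaps: the exact loss of information}
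\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent
{\bf Abstract.}
A two-dimensional diffusion process with state-dependent coefficients is observed nonsynchronously at about $n$ times in $[0,nh_n]$. We prove that the model is locally asymptotically normal, and that the maximum likelihood estimator is asymptotically normal and efficient, when $h_n\to0$, $nh_n\to\infty$ and the gaps between observations shrink, all three at arbitrary speed. In this generality the Fisher information for the diffusion parameter is smaller than that of the Gaussian quasi-likelihood, and we identify the loss as the value of a quadratic variational problem. For schemes with uniformly integrable counts, the loss vanishes identically if and only if all but $o(n)$ observations lie within $o(\sqrt{h_n})$ of an observation of the other component. For periodic gaps we compute it in closed form below, at and above this scale. No information on the drift is lost.

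\medskip
\noindent
{\bf Keywords.}
asymptotic efficiency; information loss; local asymptotic normality; maximum likelihood estimation; nonsynchronous observations; state-dependent volatility

\section{Introduction}

Let $W$ be a two-dimensional standard Wiener process on a filtered probability space, and let $X=(X^1,X^2)$ solve
\begin{equation}\label{SDE}
dX_t=\mu(t,X_t,\theta)dt+b(t,X_t,\sigma)dW_t,\qquad X_0=x_0.
\end{equation}
The parameter $\alpha=(\sigma,\theta)$ ranges over the closure $\bar\Theta$ of $\Theta=\Theta_1\times\Theta_2$, where $\Theta_i\subset\mbbr^{d_i}$ is bounded, open and convex. The law of $X$ depends on $b$ only through $\Sigma=bb^\top$, so we take $b=\Sigma^{1/2}$. We wish to estimate the true value $\alpha_0=(\sigma_0,\theta_0)\in\Theta$ from about $n$ observations in $[0,T_n]$, $T_n=nh_n$, when each component has its own observation times.

Transaction prices are data of this kind, and one asset may trade many times while the other does not trade at all. For synchronous data, quasi-likelihood estimators were developed by Yoshida~\cite{yos92}, Kessler~\cite{kes97}, and Uchida and Yoshida~\cite{uch-yos12}. Gobet~\cite{gob02} proved local asymptotic normality (LAN), and Nguyen~\cite{ngu26} recently studied the exact maximum likelihood estimator. For nonsynchronous data, covariation estimators go back to Hayashi and Yoshida~\cite{hay-yos05} and Malliavin and Mancino~\cite{mal-man02}. On a fixed time interval, Ogihara and Yoshida~\cite{ogi-yos14} introduced a Gaussian quasi-likelihood, and Ogihara~\cite{ogi15} proved it efficient under conditions that keep the gaps short.

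The closest work is Ogihara~\cite{ogi22}, who let $T_n\to\infty$. For coefficients that do not depend on the state, he proved LAN and the asymptotic normality of an adaptive estimator. The largest gap may tend to zero arbitrarily slowly there, while the proof uses $nh_n^2\to0$ (see (3.7) in~\cite{ogi22}). Random coefficients were left as an open problem. That theory has since been carried over to tests by Ogihara and Ueno~\cite{ogi-uen25} and to L\'evy processes with constant coefficients by Ogihara and Uehara~\cite{ogi-ueh26}. For a different hidden structure, switching regimes, Cheng~\cite{che26} proved joint LAN under $nh_n^2\to0$ by means of filter stability.

In this paper we treat state-dependent coefficients, again with gaps that shrink arbitrarily slowly, and we assume only $h_n\to0$ and $T_n\to\infty$. One might expect the Gaussian information of~\cite{ogi-yos14,ogi15,ogi22} to remain correct once it is averaged along the path. It does not. While $X^2$ is unobserved, a change in the volatility of $X^1$ can be explained either by $\sigma$ or by a movement of $X^2$, and we determine how much information this costs. For example, let $X^1$ be observed at step $h_n$ and let $X^2$ have gaps of length $r_n$, with $r_n/\sqrt{h_n}\to c\in[0,\infty]$. Then the information carried by $X^1$ during the gaps is multiplied by
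\begin{equation}\label{tanh}
\frac{\tanh\varkappa}{\varkappa},\qquad
\varkappa=c\,|\partial_{x^2}\log\Sigma_{11}|\sqrt{\frac{\det\Sigma}{8\Sigma_{11}}}.
\end{equation}
The scale $\sqrt{h_n}$ is familiar from the estimation of a latent volatility (Foster and Nelson~\cite{fos-nel96}, Hoffmann~\cite{hof02}). We are not aware of an earlier efficiency bound for nonsynchronous data that contains this loss.

We borrow four tools. Following Gloter and Gobet~\cite{glo-gob08}, we enlarge the experiment by revealing $X$ at the ends of blocks; see Le Cam and Yang~\cite{lec-yan88} for LAN under loss of information in general. Scores are bounded by Malliavin calculus as in Gobet~\cite{gob02}. The Gaussian weights come from~\cite{ogi-yos14}, and the estimator is handled by the method of Ibragimov and Has'minski\u{\i}~\cite{ibr-has81}.

Two further steps carry the proof. First, a shift of the unobserved part of the path bounds the information of a block from above, and the Euler--Lagrange equation of the best shift produces a statistic that attains the bound. Second, a backward recursion, in the spirit of Gordin's martingale decomposition~\cite{gor69}, removes the bias of these statistics exactly while using observed values only. This is why no further relation between $n$ and $h_n$ is needed.

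The results have three limitations. They are two-dimensional, like those of~\cite{ogi22}. They require the dichotomy (A3) below. Finally, the estimator maximizes the exact likelihood, which in general has no closed form when the coefficients depend on the state.

Section~\ref{main-section} contains the setting, the two theorems, and conditions under which the information can be computed. Section~\ref{proofs-section} contains the proofs, and the Appendix gives the estimates for transition densities.

\section{Main results}\label{main-section}

\subsection{Settings}

Throughout, $h_n\to0$ and $T_n=nh_n\to\infty$. For $l\in\{1,2\}$ we write $l'=3-l$. The component $X^l$ is observed on a finite random set $\Pi^l\subset[0,T_n]$ that contains $0$ and $T_n$. The scheme $\Pi_n=(\Pi^1,\Pi^2)$ is independent of $W$, and its law does not depend on $\alpha$. The intervals $I_i^l=(S^l_{i-1},S^l_i]$ between consecutive points of $\Pi^l$ are the observation intervals. We put $N(J)=\sum_l\#(\Pi^l\cap J)$. Probabilities under $\alpha$ are written $P_\alpha$, with $P=P_{\alpha_0}$. For matrices, $|\cdot|$ is the Frobenius norm and $\|\cdot\|$ is the operator norm.

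Let $L_n(\alpha)$ be the Lebesgue density, given $\Pi_n$, of the values observed in $(0,T_n]$. We take a version that is continuous in $\alpha$ (see Section~\ref{consis-subsection}) and a measurable choice of
\[
\hat\alpha_n=(\hat\sigma_n,\hat\theta_n)\in{\rm argmax}_{\alpha\in\bar\Theta}L_n(\alpha).
\]

Two quadratic forms describe the limit. Let $\mcp$ be a finite family of pairs $(l,I)$, where the intervals attached to the same $l$ are disjoint. For functions $\Sigma$ and $A$ of time with values in the symmetric $2\times2$ matrices, $\Sigma$ positive definite, let
\[
[S_\mcp(A)]_{(l,I),(k,I')}=\frac{1}{\sqrt{|I||I'|}}\int_{I\cap I'}A_{lk}(t)dt,\qquad
\mci_\mcp(\Sigma)[A]=\frac12\tr\big((S_\mcp(\Sigma)^{-1}S_\mcp(A))^2\big).
\]
For an interval $J$ let $\mcp_J=\{(l,I_i^l):I_i^l\subset J\}$ and $\mci_J=\mci_{\mcp_J}$. This is the Gaussian information of the increments in $J$, in the direction $A$.

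The second form measures the loss. Let $\mch_J$ be the space of absolutely continuous $\phi:\bar J\to\mbbr^2$ with $\dot\phi\in L^2$ such that $\phi^l=0$ on $\Pi^l\cap J$ for $l=1,2$ and $\phi=0$ at both ends of $J$. For constant $\Sigma$, $A$ and $\gamma\in\mbbr^2$, put $a_l=A_{ll}/\Sigma_{ll}$ and
\begin{equation}\label{L-def}
\mcl_J(\Sigma,\gamma)[A]=\sup_{\phi\in\mch_J}\bigg\{\frac12\sum_{l=1}^2\sum_{t\in\Pi^l\cap J}\Big(a_l^2-\big(a_l-\gamma_l\phi^{l'}(t)\big)^2\Big)-\int_J\dot\phi^\top\Sigma^{-1}\dot\phi\,dt\bigg\}.
\end{equation}
Here $\phi$ is a displacement of the path that the observations cannot see. The sum is the part of the change in volatility that $\phi$ imitates, and the integral is its Cameron--Martin cost. The relevant value of $\gamma$ is
\[
\gamma_l(t,x)=\partial_{x^{l'}}\log\Sigma_{ll}(t,x,\sigma_0).
\]

\subsection{Asymptotic normality of the estimator}

The first three assumptions concern the coefficients.

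\begin{description}
\item[Assumption (A1).] There are constants $0<c_1\le1\le c_2$ with $c_1\Id\le\Sigma\le c_2\Id$. For $i\ge0$ and $0\le j\le3$, the derivatives $\partial_x^i\partial_\sigma^j\Sigma$ and $\partial_x^i\partial_\theta^j\mu$ are continuous on $[0,\infty)\times\mbbr^2\times\bar\Theta$. They are bounded, except that for $i=0$ we require of $\mu$ only $|\partial_\theta^j\mu|\le V(x)$, with a Lipschitz function $V\ge1$. For $j\le1$, the functions $\partial_\sigma^j\Sigma$ and $V^{-1}\partial_\theta^j\mu$ are uniformly continuous in $t$, uniformly in $(x,\alpha)$. For $i\ge1$, $\partial_t\partial_x^i\Sigma$ is continuous and bounded.

\item[Assumption (A2).] There are $t_*>0$ and $C$ such that $E_\alpha[V(X_{s+t_*})|X_s=x]\le V(x)/2+C$ for all $s,x,\alpha$.

\item[Assumption (A3).] For each $l$, one of the following holds.

(i) $\Sigma_{ll}(t,x,\sigma)$ does not depend on $x^{l'}$.

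(ii) $\lim_{\eta\downarrow0}\limsup_{T\to\infty}T^{-1}\int_0^TP(|\gamma_l(t,X_t)|\le\eta)dt=0$.
\end{description}
Assumption (A2) is trivial when $V$ is constant, and it holds for dissipative drifts. We call $\gamma\in\mbbr^2$ admissible if $\gamma_l=0$ for every $l$ in case (i). The next two assumptions concern the scheme.

\begin{description}
\item[Assumption (A4).] For every $\epsilon>0$, $T_n^{-1}\sum_{l,i}|I_i^l|1_{\{|I_i^l|>\epsilon\}}\TOP0$.

\item[Assumption (A5).] For all constant $\Sigma>0$ and $A$ and all admissible $\gamma$, there are numbers $\mci(\Sigma)[A]$ and $\mcl(\Sigma,\gamma)[A]$ with the following property. For every $\delta\in(0,1]$, with $J_k=((k-1)\delta,k\delta]\cap(0,T_n]$,
\begin{align}
T_n^{-1}\sum_k\big|h_n\mci_{J_k}(\Sigma)[A]-|J_k|\,\mci(\Sigma)[A]\big|&\TOP0,\label{A5-I}\\
T_n^{-1}\sum_k\big|h_n\mcl_{J_k}(\Sigma,\gamma)[A]-|J_k|\,\mcl(\Sigma,\gamma)[A]\big|&\TOP0.\label{A5-L}
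\end{align}
\end{description}

Write $\Sigma_t=\Sigma(t,X_t,\sigma_0)$. For a symmetric matrix function $A(t,x)$ and a vector function $v(t,x)$, let
\[
\bar\mcq_T[A,v]=\frac1T\int_0^T\Big\{\mci(\Sigma_t)[A]-\mcl(\Sigma_t,\gamma)[A]+v^\top\Sigma_t^{-1}v\Big\}dt,
\]
where $A$, $v$ and $\gamma$ are evaluated at $(t,X_t)$. The last two assumptions are a law of large numbers and an identifiability condition.

\begin{description}
\item[Assumption (A6).] There is a nonrandom symmetric matrix $\Gamma={\rm diag}(\Gamma_1,\Gamma_2)$ such that, for every $w=(w_1,w_2)\in\mbbr^{d_1+d_2}$,
\[
\bar\mcq_T[\partial_\sigma\Sigma(\cdot,\sigma_0)w_1,\partial_\theta\mu(\cdot,\theta_0)w_2]\TOP w^\top\Gamma w\qquad(T\to\infty).
\]

\item[Assumption (A7).] There is $c_3>0$ such that, for every $\alpha\in\bar\Theta$, with probability tending to one as $T\to\infty$,
\[
\bar\mcq_T[\Sigma(\cdot,\sigma)-\Sigma(\cdot,\sigma_0),\mu(\cdot,\theta)-\mu(\cdot,\theta_0)]\ge c_3|\alpha-\alpha_0|^2.
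\]
\end{description}

\begin{theorem}\label{main-thm}
Under (A1)--(A7), the matrix $\Gamma$ is positive definite and
\[
\big(\sqrt n(\hat\sigma_n-\sigma_0),\sqrt{T_n}(\hat\theta_n-\theta_0)\big)\TOD N(0,\Gamma^{-1}).
\]
\end{theorem}

\begin{remark}
For coefficients that are bounded and free of $x$, (A2) and (A3)(i) hold, and (\ref{A5-L}) is void because $\gamma=0$. The remaining conditions on the scheme, (A4) and (\ref{A5-I}), follow from (A2) and (A4) of~\cite{ogi22}. Indeed, $\mci_J(\Sigma)[A]=-\frac12\partial_\tau^2\log\det S_{\mcp_J}(\Sigma+\tau A)|_{\tau=0}$. The expansion of this determinant in powers of the correlation involves only the numbers of intervals and the traces $\tr((G_JG_J^\top)^p)$, where $G_J$ is the matrix of normalized overlaps. These traces differ from those of~\cite{ogi22} by $O(p)$, since at most four intervals cross the ends of $J$. Assumption (A5) of~\cite{ogi22} has no counterpart here, because $\Gamma_2$ is the information of continuous observation and does not involve the scheme.
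\end{remark}

\subsection{Local asymptotic normality}

Let $\epsilon_n={\rm diag}(n^{-1/2}\Id_{d_1},T_n^{-1/2}\Id_{d_2})$ and $\ZZ_n(u)=L_n(\alpha_0+\epsilon_nu)/L_n(\alpha_0)$.

\begin{theorem}\label{LAN-thm}
Under (A1)--(A6), there are functions $\Delta_n$ of the observations such that $\Delta_n\TOD N(0,\Gamma)$ and, for every $u$,
\[
\log\ZZ_n(u)=u^\top\Delta_n-\tfrac12u^\top\Gamma u+o_p(1).
\]
\end{theorem}

Under (A7) we also prove that $\epsilon_n^{-1}(\hat\alpha_n-\alpha_0)=\Gamma^{-1}\Delta_n+o_p(1)$. By Le Cam's third lemma $\hat\alpha_n$ is then regular, and it attains the bound of the convolution theorem~\cite[Chapter II]{ibr-has81}. In particular, whenever $\mcl$ contributes to $\Gamma_1$, no regular estimator attains the covariance that the Gaussian quasi-likelihood suggests.

\subsection{Sufficient conditions for the assumptions}\label{suff-subsection}

Let $A^\circ=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$, $\nu_0=2\mci(\Id)[\Id]$ and $\nu_1=\mci(\Id)[A^\circ]$. In the notation of~\cite{ogi22}, $\nu_0=a_0^1+a_0^2$ and $\nu_1=a_1^1$. The condition $a_1^1>0$ imposed there prevents a total loss, and it reduces (A7) to the usual $L^2$ identifiability condition.

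\begin{proposition}\label{lower-prop}
Under (A4) and (A5), $\mci(\Sigma)[A]-\mcl(\Sigma,\gamma)[A]\ge\nu_1|A|^2/(2c_2^2)$ for $c_1\Id\le\Sigma\le c_2\Id$ and admissible $\gamma$.
\end{proposition}

The next result says exactly when there is no loss.

\begin{proposition}\label{iff-prop}
Suppose that
\begin{equation}\label{UI}
\lim_{L\to\infty}\limsup_{n\to\infty}\frac1n\sum_{j=1}^nE\Big[\big(N(((j-1)h_n,jh_n])-L\big)_+\Big]=0.
\end{equation}
Then (\ref{A5-L}) holds with $\mcl=0$ for all $\Sigma$, $A$ and $\gamma\in\mbbr^2$ if and only if
\begin{equation}\label{near}
\frac1n\sum_{l=1}^2\#\big\{t\in\Pi^l:{\rm dist}(t,\Pi^{l'})>\epsilon\sqrt{h_n}\big\}\TOP0\quad\text{for every }\epsilon>0.
\end{equation}
\end{proposition}

\begin{proposition}\label{stat-prop}
Let $(\mathcal N^1,\mathcal N^2)$ be jointly stationary and ergodic simple point processes on $\mbbr$ with finite positive intensities. Let $\Pi^l=\{0,T_n\}\cup h_n(\mathcal N^l\cap(0,n))$. Then (A4) and (A5) hold with $\mcl=0$ and $\nu_1>0$.
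\end{proposition}

\begin{proposition}\label{gap-prop}
Let $q_n\le q_n'$ be integers such that $q_n\to\infty$, $q_n'h_n\to0$, $q_n/q_n'\to f\in(0,1]$ and $q_n\sqrt{h_n}\to c\in[0,\infty]$. Let $\Pi^1=\{ih_n:0\le i\le n\}$. Obtain $\Pi^2$ from $\Pi^1$ by deleting the points with $i<n$ and $(i\bmod q_n')\in\{1,\dots,q_n-1\}$. Then (A4) and (A5) hold with $\nu_1=1-f$ and
\[
\mci(\Sigma)[A]=\frac{1-f}2\tr((\Sigma^{-1}A)^2)+\frac f2a_1^2,\qquad
\mcl(\Sigma,\gamma)[A]=\frac f2a_1^2\Big(1-\frac{\tanh\varkappa}{\varkappa}\Big).
\]
Here $\varkappa=c|\gamma_1|\sqrt{\det\Sigma/(8\Sigma_{11})}$, with $\varkappa=0$ if $\gamma_1=0$. The ratio $\tanh\varkappa/\varkappa$ is $1$ at $0$ and $0$ at $\infty$.
\end{proposition}

\begin{corollary}\label{cor}
Let the coefficients be free of $t$ and satisfy (A1) and $x^\top\mu(x,\theta)\le C-|x|^2/C$. For each $l$, assume that (A3)(i) holds or that $\gamma_l\ne0$ almost everywhere. With $\pi$ the invariant law under $\alpha_0$, assume that
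\[
\int\big(|\Sigma(x,\sigma)-\Sigma(x,\sigma_0)|^2+|\mu(x,\theta)-\mu(x,\theta_0)|^2\big)\pi(dx)\ge|\alpha-\alpha_0|^2/C\qquad(\alpha\in\bar\Theta).
\]
Then Theorems~\ref{main-thm} and~\ref{LAN-thm} apply to every scheme that satisfies (A4), (A5) and $\nu_1>0$, and $\Gamma_2=\int\partial_\theta\mu^\top\Sigma^{-1}\partial_\theta\mu\,d\pi$. For the scheme of Proposition~\ref{gap-prop} with $f<1$,
\[
[\Gamma_1]_{ij}=\frac12\int\Big\{(1-f)\tr(\Sigma^{-1}\partial_{\sigma_i}\Sigma\,\Sigma^{-1}\partial_{\sigma_j}\Sigma)+f\,\frac{\partial_{\sigma_i}\Sigma_{11}\,\partial_{\sigma_j}\Sigma_{11}}{\Sigma_{11}^2}\,\frac{\tanh\varkappa}{\varkappa}\Big\}d\pi,
\]
with $\varkappa$ as in (\ref{tanh}) and all functions taken at $\alpha_0$.
\end{corollary}

For instance, let $\mu=-\theta x$ with $\bar\Theta_2\subset(0,\infty)$, and let $\Sigma={\rm diag}(\exp(\sigma+\arctan x^2),1)$, where $x^2$ is the second coordinate. As $c$ runs from $0$ to $\infty$, $\Gamma_1$ decreases strictly from $1/2$ to $(1-f)/2$. For $f<1$ all these schemes satisfy (A2) and (A4) of~\cite{ogi22} with the same constants. Those constants therefore do not determine the information, and a condition like (\ref{A5-L}) cannot be avoided. For $f=1$ and $c=\infty$, Theorem~\ref{LAN-thm} holds with $\Gamma_1=0$, so $\sigma_0+u/\sqrt n$ cannot be distinguished from $\sigma_0$.

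\section{Proofs}\label{proofs-section}

\subsection{Preliminary results}

We drop the index $n$ from $h_n$ and $T_n$. Moment estimates are made conditionally on $\Pi_n$. The letter $C$ denotes constants, and $e_n$ denotes nonrandom sequences tending to zero; both may change from line to line. We write $O_L(y)$ for a random variable whose $L^p$-norm is at most $C_py$ for every $p$.

\begin{lemma}\label{moment-lemma}
Under $P_\alpha$, uniformly in $\alpha$, $t\ge0$, $T\ge1$ and $\delta\le1$, we have $V(X_t)=O_L(1)$ and
$\delta\sum_{0\le k\delta\le T}V(X_{k\delta})\le CT+O_L(\sqrt T)$.
\end{lemma}

\begin{proof}
Let $V_j=V(X_{jt_*})$, and let $O_j$ be the oscillation of the martingale part of $X$ on $[jt_*,(j+1)t_*]$. Given the past, $O_j$ has bounded moments of all orders. By Gronwall's inequality, $X$ stays on this interval within $CO_j$ of the solution of $\dot x=\mu$ started at $X_{jt_*}$. Since $V$ is Lipschitz, $V(X_t)\le C(V_j+O_j)$ there, and (A2) gives $V_{j+1}\le V_j/2+C+\eta_{j+1}$ with martingale differences $\eta_j=O_L(1)$. Iteration gives the first claim. Summation gives $\sum_{j\le i}V_j\le C(i+1)+2\sum_{j\le i}\eta_j$, and the second claim follows from Burkholder's inequality.
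\end{proof}

\begin{lemma}\label{gauss-lemma}
Let $\Sigma$ and $A$ be functions of time with $c_1\Id\le\Sigma\le c_2\Id$ and $\|A\|\le C$.

(a) We have $\|S_\mcp(A)\|\le\sup\|A\|$ and $c_1\Id\le S_\mcp(\Sigma)\le c_2\Id$. Hence $\mci_\mcp$ is bounded by $C\#\mcp$ and is $C\#\mcp$-Lipschitz in $(\Sigma,A)$ for the supremum norm.

(b) $\mci_\mcp$ is additive over families that occupy disjoint sets of times. If $\mcp\subset\mcp'$, then $0\le\mci_{\mcp'}-\mci_\mcp\le C\#(\mcp'\setminus\mcp)$.

(c) Let a Gaussian process with independent increments have a drift and a covariance rate $\Sigma$ that depend on a real parameter, with derivatives $v$ and $A$. The Fisher information of its increments over $\mcp$ is at most $\mci_\mcp(\Sigma)[A]+\int v^\top\Sigma^{-1}v\,dt$.
\end{lemma}

\begin{proof}
Let $\iota:\mbbr^\mcp\to L^2(\mbbr_+;\mbbr^2)$ be the isometry that sends the basis vector $(l,I)$ to $|I|^{-1/2}1_I$ in coordinate $l$. Then $S_\mcp(A)=\iota^*A\iota$, which gives (a). Let $Q$ be the orthogonal projection onto the range of $\Sigma^{1/2}\iota$, and let $\tilde A=\Sigma^{-1/2}A\Sigma^{-1/2}$. Then $\mci_\mcp=\frac12\|Q\tilde AQ\|_{HS}^2$. Enlarging the range by one dimension adds one row and one column to the matrix of $Q\tilde AQ$, each of norm at most $\|\tilde A\|$. This gives the inequality in (b), and additivity holds because the matrices are block diagonal. The information in (c) equals $\mci_\mcp+\|Q\Sigma^{-1/2}v\|^2$.
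\end{proof}

Let $\mcc_R$ be the compact set of constant triples $(\Sigma,\gamma,A)$ with $c_1\Id\le\Sigma\le c_2\Id$, $|A|\le R$ and $|\gamma_l|\in\{0\}\cup[1/R,R]$ for $l=1,2$. If both components are observed in $J$, let $\mch_J^*$ be defined like $\mch_J$, but without the condition at the ends of $J$.

\begin{lemma}\label{var-lemma}
Let $(\Sigma,\gamma,A)\in\mcc_R$. In (\ref{L-def}), replace $\Pi^l\cap J$ in the sum by any subsets $\mct^l$, and maximize over either $\mch_J$ or $\mch_J^*$. The maximizer $\phi$ is unique and linear in $A$, and
\begin{equation}\label{phi-bound}
\sup|\phi|\le C_R,\qquad\int_J|\dot\phi|^2dt\le C_RN(J).
\end{equation}
The maximum equals $\frac12\sum_l\sum_{t\in\mct^l}a_l\gamma_l\phi^{l'}(t)$, lies in $[0,C|A|^2N(J)]$, and is $C_RN(J)$-Lipschitz on $\mcc_R$. The function $\zeta=\Sigma^{-1}\dot\phi$ is a step function. With $r^l(t)=a_l-\gamma_l\phi^{l'}(t)$,
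\begin{equation}\label{EL}
\int_J\zeta^\top d\psi=\frac12\sum_{l=1}^2\gamma_l\sum_{t\in\mct^l}r^l(t)\psi^{l'}(t)
\end{equation}
for every continuous $\psi$ that satisfies the same vanishing conditions as $\phi$.
\end{lemma}

\begin{proof}
The objective is a linear form minus a coercive quadratic form. This gives existence, uniqueness, linearity, the formula for the maximum, and (\ref{EL}) for $\psi$ in the space. By (\ref{EL}), $\zeta$ is constant between consecutive points of $\Pi^1\cup\Pi^2$. So (\ref{EL}) involves finitely many values of $\psi$ and extends to continuous $\psi$. Comparison with $\phi=0$ gives the bounds for the maximum and for the energy.

To bound $\phi$, project $\phi(t)$ radially onto the ellipse $\{y:y^\top\Sigma^{-1}y\le R^2(a_1^2+a_2^2)/c_1\}$. This preserves the vanishing conditions. It does not increase the energy, being a contraction for the norm defined by $\Sigma^{-1}$. Suppose that it moves $\phi(t)$ for some $t\in\mct^l$ with $\gamma_l\ne0$. Since $\phi^l(t)=0$, the new value of $\gamma_l\phi^{l'}(t)$ has the same sign as the old one and modulus at least $|a_l|$. It is therefore no farther from $a_l$. So the objective does not decrease, and by uniqueness $\phi$ lies in the ellipse. The Lipschitz bound follows by inserting the maximizer for one triple into the objective for another.
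\end{proof}

We next state the estimates for scores. Let $J=(s,s+\Delta]$ with $\Delta\le1$, and let $\phi:\bar J\to\mbbr^2$ be Lipschitz. For $\lambda\in[0,1]$ and real $\tau$, consider
\begin{equation}\label{family}
dX_t=\{\mu(t,\bar X_t,\theta)+\tau\dot\phi_t\}dt+b(t,\bar X_t,\sigma)dW_t,\quad
\bar X_t=x+\lambda(X_t-x)-\tau\phi_t,\quad X_s=x.
\end{equation}
For $\lambda=1$, the process $X-\tau\phi$ solves the equation in (\ref{SDE}). For $\lambda=0$, $X$ is Gaussian. Let $q$ be the density of a collection of coordinates of $X$ taken at no more than $N$ times in $J$, and put
\[
\Lambda_\sigma=\sqrt N,\quad\Lambda_\theta=\sqrt\Delta\,V(x),\quad\Lambda_\lambda=\sqrt{N\Delta}\,V(x),\quad\Lambda_\tau=\sqrt N\sup|\phi|+\|\dot\phi\|_{L^2(J)}.
\]
For coordinates $a,b$ of $(\sigma,\theta,\lambda,\tau)$, let $\Lambda_{ab}=\Lambda_a\Lambda_b$, with $\Lambda_\theta$ added if both belong to $\theta$.

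\begin{lemma}\label{score-lemma}
The density $q$ is a $C^2$ function of the parameters with values in $L^1$. At $\tau=0$, for every $p\ge2$,
\[
\|\partial_aq/q\|_{L^p(q)}\le C_p\Lambda_a,\qquad\|\partial_a\partial_bq/q\|_{L^p(q)}\le C_p\Lambda_{ab}.
\]
Along segments in $\{\tau=0\}$, $q^{1/p}$ is absolutely continuous in $L^p$ with derivative $p^{-1}q^{1/p}\partial q/q$, and $\partial_aq/\sqrt q$ is $C\Lambda_{ab}$-Lipschitz in $L^2$ with respect to the coordinate $b$.
\end{lemma}

The proof is in the Appendix. For the model (\ref{SDE}) these densities are positive almost everywhere, by Girsanov's theorem and the positivity of uniformly elliptic heat kernels.

\paragraph{Blocks.}
Let $1/\delta$ be a large integer, and put
\[
\rho=\delta^2,\qquad m=\delta/h,\qquad K=T/\delta,\qquad s_k=k\delta\wedge T.
\]
For $1\le k\le\lceil K\rceil$, let $J_k=(s_{k-1},s_k]$, $N_k=N(J_k)$ and $\xi_k=X_{s_{k-1}}$. We call $J_k$ \emph{good} if $2\le k\le K$, $N_k\le(\nu_0+1)m$, and each of the windows
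\[
(s_{k-1}-\rho,s_{k-1}],\qquad(s_{k-1},s_{k-1}+\rho],\qquad(s_k-\rho,s_k]
\]
contains an observation of each component and at most $(\nu_0+1)\rho/h$ observations in all.

For fixed $\delta$, we have
\begin{equation}\label{block-conv}
\frac1K\sum_k\Big\{\Big|\frac{N_k}m-\nu_0\Big|+1_{\{J_k\text{ is not good}\}}+\sup\Big|\frac{\mci_{J_k}-\mcl_{J_k}}m-(\mci-\mcl)\Big|\Big\}\TOP0,
\end{equation}
where the supremum is over the triples in $\mcc_{1/\delta}$ with admissible $\gamma$. For the first term, use (\ref{A5-I}) and $|2\mci_J(\Id)[\Id]-N(J)|\le2$. For the second, use the same fact for windows of length $\rho$, together with (A4). For the third, use (A5), the Lipschitz bounds above and a finite net. From now on, $\delta=\delta_n$ tends to zero so slowly that (\ref{block-conv}) still holds and $\delta\ge h^{1/4}$. In particular $m\ge\delta^{-3}$.

For a good block, let $Z_k^l$ be the last observation of $X^l$ at or before $s_{k-1}$. Fix a large $R$. We call the block \emph{active}, and write $\chi_k=1$, if it is good and $z=Z_k$ satisfies
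\begin{equation}\label{active}
V(z)\le R,\qquad|\gamma_l(s_{k-1},z)|\ge1/R\quad\text{for every $l$ in case (ii) of (A3)}.
\end{equation}
Otherwise $\chi_k=0$. We write $o_R(1)$ for variables that tend to zero in $P$-probability when first $n\to\infty$ and then $R\to\infty$.

Let $\mca$ be the class of pairs of functions of $(t,x)$ of the form
\[
(A,v)=\int_0^1(\partial_\sigma\Sigma\,w_1,\partial_\theta\mu\,w_2)(t,x,\alpha_0+r(\alpha-\alpha_0))dr,\qquad|w|\le1,\ \alpha\in\bar\Theta.
\]
For such a pair, let $\mcq_k[A,v]=m^{-1}\{\mci_{J_k}(\Sigma)[A]-\mcl_{J_k}(\Sigma,\gamma)[A]\}+v^\top\Sigma^{-1}v$, with all arguments taken at $(s_{k-1},Z_k)$ and $\Sigma$ taken at $\sigma_0$. Put $\omega_k=(N_k+1)/m+V(\xi_k)^2$.

\begin{lemma}\label{LLN-lemma}
We have $K^{-1}\sum_k\omega_k=O_p(1)$, $K^{-2}\sum_k\omega_k^2\TOP0$, $K^{-1}\sum_k(1-\chi_k)\omega_k=o_R(1)$, and
\[
\sup_{(A,v)\in\mca}\Big|\frac1K\sum_k\chi_k\mcq_k[A,v]-\bar\mcq_T[A,v]\Big|=o_R(1).
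\]
\end{lemma}

\begin{proof}
By Lemma~\ref{moment-lemma}, $\sup_{J_k}|X_t-Z_k|=O_L(\sqrt\delta)$ and $V(Z_k)=O_L(1)$ on good blocks. With (A3) and (\ref{block-conv}), this shows that the proportion of inactive blocks is $o_R(1)$. The claims on $\omega_k$ follow from (\ref{block-conv}), Lemma~\ref{moment-lemma} and the Cauchy--Schwarz inequality.

On active blocks, (\ref{block-conv}) lets us replace $m^{-1}(\mci_{J_k}-\mcl_{J_k})$ by $\mci-\mcl$. This limit is bounded by $C|A|^2$, with $C$ free of $R$, and it is Lipschitz on the admissible part of $\mcc_{2R}$. By (A1) we may therefore replace $(s_{k-1},Z_k)$ by $(t,X_t)$, $t\in J_k$, with a total error $o_p(1)$ uniformly over $\mca$. The inactive blocks contribute $o_R(1)$ to $\bar\mcq_T$.
\end{proof}

The \emph{augmented data} of block $k$ are the observations in $J_k$ together with the whole vector $X_{s_k}$. Let $q_k(\alpha)$ be their density given $\xi_k$, and let $\ell_k=\sqrt K\epsilon_n\partial_\alpha\log q_k(\alpha_0)$. Note that $\sqrt K\epsilon_n={\rm diag}(m^{-1/2}\Id,\delta^{-1/2}\Id)$. Let $E_k^\alpha$ be expectation under $P_\alpha$ given $\Pi_n$ and the path up to time $s_{k-1}$, and let $E_k=E_k^{\alpha_0}$. By Lemma~\ref{score-lemma},
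\begin{equation}\label{l-bound}
E_k\ell_k=0,\qquad E_k|\ell_k|^p\le C_p\,\omega_k^{p/2}.
\end{equation}

\subsection{Approximation of the score of one block}\label{block-subsection}

In this subsection $R$ is fixed and constants may depend on it. Let $J=(s,s+\delta]$ be a good block. Start the process at $X_s=x$, take a point $z$ that satisfies (\ref{active}), and take $(A,v)\in\mca$. The symbols $\Sigma$, $\partial_x\Sigma$, $\gamma$, $A$, $v$ without arguments mean the values at $(s,z)$, with $\sigma=\sigma_0$ in $\Sigma$.

Put $\kappa=1+|x-z|/\sqrt\delta$. We write $O_*(y)$ for a quantity whose $L^p(P_\alpha)$-norm is at most $C_p\kappa^{C_p}y$ for every $p$, uniformly in $\alpha$ and in all the above choices. By the Gronwall and Burkholder inequalities, $\sup_JV(X_t)=O_*(1)$ and $\sup_J|X_t-z|=O_*(\sqrt\delta)$. Hence replacing $(t,X_t)$ by $(s,z)$ in $\Sigma$, $\partial_\sigma\Sigma$, $\partial_x\Sigma$ or $\partial_\theta\mu$ costs $O_*(e_n)$.

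Let $M=\lceil\delta^{-1/2}\rceil$ and $J^\circ=(s+\rho,s+\delta-\rho]$. Cut $J$ into at most $Cm/M$ half-open \emph{cells}, each of length at most $Mh$ and with at most $M$ distinct observation times, so that $J^\circ$ is a union of cells. Sums over $j$ run over the cells $H_j\subset J^\circ$. Write $\mcp_j=\mcp_{H_j}$ and $S_j=S_{\mcp_j}$. A cell is \emph{mixed} if $\mcp_j$ involves both components, and \emph{of type $l$} if it involves only component $l$. Empty families contribute nothing. All but $O(e_nm)$ of the observation intervals that meet $J$ belong to some $\mcp_j$.

Let $\mct^l$ be the set of right endpoints of the intervals of $X^l$ in $\bigcup_j\mcp_j$. Let $\phi$, $\zeta$ and $r^l$ be given by Lemma~\ref{var-lemma} for the space $\mch_J^*$. Since $\mct^1\cup\mct^2\subset J^\circ$, equation (\ref{EL}) shows that $\zeta^l$ vanishes before the first and after the last observation of $X^l$ in $J$. Define
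\[
B_j=S_j(\Sigma)^{-1}S_j(A)S_j(\Sigma)^{-1}-{\rm diag}\big(\gamma_l\phi^{l'}(\sup I)/\Sigma_{ll}\big)_{(l,I)\in\mcp_j}.
\]
Then $\|B_j\|\le C$. On a cell of type $l$, $B_j$ is diagonal with entries $r^l(\sup I)/\Sigma_{ll}$.

Let $\tilde X^l$ be the linear interpolation of the observations of $X^l$. Let $\Delta_JX^l$ be the last minus the first observation of $X^l$ in $J$. Let $Y_j$ be the vector of normalized increments $|I|^{-1/2}\int_IdX^l$, $(l,I)\in\mcp_j$. Our estimating function is
\begin{equation}\label{g-def}
\begin{split}
g(\alpha)={}&\frac1{2\sqrt m}\sum_j\Big\{Y_j^\top B_jY_j-\tr\big(B_jS_j(\Sigma(\cdot,\tilde X_\cdot,\sigma))\big)\Big\}+\frac1{\sqrt m}\int_J\zeta^\top d\tilde X\\
&+\frac1{\sqrt\delta}v^\top\Sigma^{-1}\big(\Delta_JX-\delta\mu(s,z,\theta)\big).
\end{split}
\end{equation}
It is a function of $z$ and the observations in $J$, and it is linear in $(A,v)$. Put $\mcd=\mci_J(\Sigma)[A]-\mcl_J(\Sigma,\gamma)[A]$.

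\begin{lemma}\label{det-lemma}
Each of the following quantities equals $\mcd+O(e_nm)$:
\begin{gather}
\frac12\sum_j\tr(B_jS_j(A)),\label{D1}\\
\frac12\sum_j\tr\big((B_jS_j(\Sigma))^2\big)+\int_J\zeta^\top\Sigma\zeta\,dt,\label{D2}\\
\sum_j\mci_{\mcp_j}(\Sigma)[A-\partial_x\Sigma\,\phi]+\int_J\zeta^\top\Sigma\zeta\,dt.\label{D3}
\end{gather}
\end{lemma}

\begin{proof}
Lemma~\ref{gauss-lemma}(b) gives $\sum_j\mci_{\mcp_j}(\Sigma)[A]=\mci_J(\Sigma)[A]+O(e_nm)$. Let $\mcl^*$ be the maximum attained by $\phi$. We claim that $\mcl^*=\mcl_J+O(e_nm)$. The maximizers of both problems are bounded, and the two sums differ in $O(e_nm)$ terms. Since $\mch_J\subset\mch_J^*$, this gives $\mcl_J\le\mcl^*+O(e_nm)$. For the converse, multiply $\phi$ by the function that equals $1$ on $J^\circ$ and falls linearly to $0$ at the ends of $J$. The product $\phi^\circ$ lies in $\mch_J$, and
\begin{equation}\label{cutoff}
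\|\Sigma^{-1/2}\dot\phi^\circ\|_{L^2}\le\|\Sigma^{-1/2}\dot\phi\|_{L^2}+C\rho^{-1/2},\qquad\rho^{-1}\le\delta m.
\end{equation}
This proves the claim. The diagonal entries of $S_j(A)$ are the numbers $A_{ll}$, so (\ref{D1}) equals $\sum_j\mci_{\mcp_j}(\Sigma)[A]-\mcl^*$ exactly.

Let $o_j$ be the oscillation of $\phi$ on $H_j$. By (\ref{phi-bound}),
\[
M\sum_jo_j\le CM\sqrt{\delta m}=CM\sqrt h\,m=O(e_nm).
\]
If $\mcp_j$ involves component $l$, then $|\phi^l|\le o_j$ on $H_j$. It follows that the $j$th terms of the sums in (\ref{D2}) and (\ref{D3}) both equal
\[
\mci_{\mcp_j}(\Sigma)[A]+\frac12\sum_l\sum_{t\in\mct^l\cap H_j}\big(r^l(t)^2-a_l^2\big)+O(Mo_j).
\]
On a mixed cell this holds because $|\phi|\le2o_j$ there, and on a cell of type $l$ it holds because all the matrices are diagonal. Summing over $j$ and adding the energy gives $\sum_j\mci_{\mcp_j}(\Sigma)[A]-\mcl^*+O(e_nm)$.
\end{proof}

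Let $x_j$ be the value of $X$ at the left end of $H_j$. Let $\bar Y_j$ be defined like $Y_j$ with $b(t,x_j,\sigma)dW_t$ in place of $dX_t$, and put
\[
\eta_j=\tfrac12\big\{\bar Y_j^\top B_j\bar Y_j-\tr\big(B_jS_j(\Sigma(\cdot,x_j,\sigma))\big)\big\}.
\]
Given the past, $\eta_j$ is a centered Gaussian quadratic form. Thus the $\eta_j$ are martingale differences of size $O_*(\sqrt M)$, and they are uncorrelated with Wiener integrals of nonrandom functions.

\begin{lemma}\label{exp-lemma}
Under $P_\alpha$,
\[
g(\alpha)=\frac1{\sqrt m}\sum_j\eta_j+\int_J\Big(\frac{\zeta_\sigma}{\sqrt m}+\frac{\Sigma^{-1}v}{\sqrt\delta}\Big)^{\!\top}b(s,z,\sigma)dW_t+O_*(e_n).
\]
Here $\zeta_\sigma$ is nonrandom, $\int_J|\zeta_\sigma|^2dt\le Cm$, $|\int_J\zeta_\sigma dt|\le C$ and $\zeta_{\sigma_0}=\zeta$.
\end{lemma}

\begin{proof}
\emph{Step 1: the quadratic part.}
On a cell $H_j$, the oscillations of $X$ and $\tilde X$ are $O_*(\sqrt{Mh})$. For $\tilde X$, note that an interval $I$ that sticks out of the cell contributes only the fraction $|I\cap H_j|/|I|$ of its increment. Each coordinate of $Y_j-\bar Y_j$ is also $O_*(\sqrt{Mh})$. An error of this size for each observation is negligible, because $m\sqrt{Mh}=\sqrt m\sqrt{M\delta}$ and $M\delta\to0$. Up to $O_*(e_n\sqrt m)$, the sum over $j$ in (\ref{g-def}) therefore equals
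\begin{equation}\label{step1}
2\sum_j\eta_j+\sum_j\tr\Big(B_jS_j\big(\Sigma(\cdot,X_\cdot,\sigma)-\Sigma(\cdot,\tilde X_\cdot,\sigma)\big)\Big).
\end{equation}
Let $X^{[l]}$ be $X$ with component $l'$ replaced by $\tilde X^{l'}$. Between the first and last observations of $X^{l'}$ in $J$, put
\[
\Psi^l_t=\big\{\Sigma_{ll}(t,X_t,\sigma)-\Sigma_{ll}(t,X_t^{[l]},\sigma)\big\}/\Sigma_{ll},
\]
and put $\Psi^l=0$ elsewhere. This process is continuous and vanishes on $\Pi^{l'}$. By (A1), its oscillation on a cell is $O_*(\sqrt{Mh})$. On a mixed cell, $X-\tilde X$, $\Psi^1$ and $\Psi^2$ are all $O_*(\sqrt{Mh})$. On a cell of type $l$, the same is true of $X^l-\tilde X^l$, and $B_j$ is diagonal. So the second sum in (\ref{step1}) equals $\sum_l\sum_{t\in\mct^l}r^l(t)\Psi_t^l+O_*(e_n\sqrt m)$.

\emph{Step 2: the Euler--Lagrange equation.}
Let $\bar\zeta^l$ be the function obtained by averaging $\zeta^l$ over each observation interval of $X^l$. Then $\int\zeta^ld\tilde X^l=\int\bar\zeta^ldX^l$. If $l$ is in case (i) of (A3), then $\Psi^l=0$, and (\ref{EL}) gives $\zeta^{l'}=\bar\zeta^{l'}$. In this case we set $\zeta_\sigma^{l'}=\zeta^{l'}$. If $l$ is in case (ii), we apply (\ref{EL}) pathwise with $\psi^{l'}=\Psi^l$ and $\psi^l=0$, and obtain
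\[
\frac12\sum_{t\in\mct^l}r^l(t)\Psi^l_t=\frac1{\gamma_l}\int_J\zeta^{l'}d\Psi^l.
\]
Let $\gamma_l^\sigma=\partial_{x^{l'}}\Sigma_{ll}(s,z,\sigma)/\Sigma_{ll}$. We show in Step 3 that
\begin{equation}\label{claim}
\int_J\zeta^{l'}d\Psi^l=\gamma_l^\sigma\int_J(\zeta^{l'}-\bar\zeta^{l'})dX^{l'}+O_*(\sqrt{\delta m}).
\end{equation}
In case (ii) we set $\zeta_\sigma^{l'}=\bar\zeta^{l'}+(\gamma_l^\sigma/\gamma_l)(\zeta^{l'}-\bar\zeta^{l'})$. The first line of (\ref{g-def}) is then $m^{-1/2}(\sum_j\eta_j+\int\zeta_\sigma^\top dX)+O_*(e_n)$. The stated properties of $\zeta_\sigma$ follow from (\ref{phi-bound}), since $\int\zeta_\sigma dt=\int\zeta\,dt=\Sigma^{-1}(\phi(s+\delta)-\phi(s))$. Replacing $dX$ by $b(s,z,\sigma)dW$ and $\Delta_JX$ by $b(s,z,\sigma)(W_{s+\delta}-W_s)$, and dropping $\delta\mu$, changes $g(\alpha)$ by $O_*(e_n)$. This proves the lemma, given (\ref{claim}).

\emph{Step 3: proof of (\ref{claim}).}
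Take $l=1$, and let $I=(t_0,t_0+|I|]$ be an observation interval of $X^2$ with both ends in $J$. On $I$ we have $\Psi^1_t=(X_t^2-\tilde X_t^2)\,G(t,X_t,\tilde X_t^2)$, where
\[
G(t,x,y)=\Sigma_{11}^{-1}\int_0^1\partial_{x^2}\Sigma_{11}\big(t,x^1,y+r(x^2-y),\sigma\big)dr.
\]
Let $G_I=G(t_0,X_{t_0},X^2_{t_0})$. Since $\tilde X^2$ anticipates, we first treat its slope as a parameter. For $y\in\mbbr$ put
\[
y_t=X_{t_0}^2+y\,\frac{t-t_0}{\sqrt{|I|}},\qquad
\mcr_t(y)=(X_t^2-y_t)\big(G(t,X_t,y_t)-G_I\big),\qquad F(y)=\int_I\zeta^2d\mcr_t(y).
\]
Both factors of $\mcr_t(y)$ are $O_*((1+|y|)\sqrt{|I|})$, and $G$ has bounded derivatives by (A1). By It\^o's formula, $\mcr(y)$ and $\partial_y\mcr(y)$ have diffusion coefficients $O_*((1+|y|)^2\sqrt{|I|})$ and drifts $O_*((1+|y|)^2)$. Hence
\[
|F(y)|+|F'(y)|=O_*\big((1+|y|)^2\sqrt{|I|}\,\|\zeta\|_{L^2(I)}\big).
\]
Summing the inequalities $\sup_{[i,i+1]}|F|\le\int_i^{i+1}(|F|+|F'|)dy$ over the integers $i$, with weights $(1+|i|)^{-4}$, gives
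\[
\sup_y(1+|y|)^{-4}|F(y)|=O_*\big(\sqrt{|I|}\,\|\zeta\|_{L^2(I)}\big).
\]
We may now insert $y=|I|^{-1/2}\int_IdX^2=O_*(1)$, for which $y_t=\tilde X_t^2$. This yields
\[
\int_I\zeta^2d\Psi^1=G_I\int_I(\zeta^2-\bar\zeta^2)dX^2+O_*\big(\sqrt{|I|}\,\|\zeta\|_{L^2(I)}\big).
\]
By the Cauchy--Schwarz inequality, the errors sum over $I$ to $O_*(\sqrt{\delta m})$. Finally, $G_I$ is known at time $t_0$ and $G_I-\gamma_1^\sigma=O_*(\sqrt\delta)$. By Burkholder's inequality, replacing every $G_I$ by $\gamma_1^\sigma$ also costs $O_*(\sqrt{\delta m})$.
\end{proof}

Let $\beta(\alpha)=E_\alpha g(\alpha)$ and $D(\alpha)=(m|\sigma-\sigma_0|^2+\delta|\theta-\theta_0|^2)^{1/2}$. Let $\ell$ denote the normalized score $\ell_k$ of the present block.

\begin{proposition}\label{block-prop}
(a) We have $g(\alpha)=O_*(1)$, $\beta(\alpha)=O_*(e_n)$ and $\beta(\alpha)-\beta(\alpha_0)=O_*(e_n(1\wedge D(\alpha)))$.

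(b) If $(A,v)=(\partial_\sigma\Sigma\,w_1,\partial_\theta\mu\,w_2)$ at $\alpha_0$ and $|w|\le1$, then
\[
E\big(g(\alpha_0)-w^\top\ell\big)^2=O_*(e_n),\qquad E(w^\top\ell)^2=\mcd/m+v^\top\Sigma^{-1}v+O_*(e_n).
\]
\end{proposition}

\begin{proof}
(a) The first two claims follow from Lemma~\ref{exp-lemma}. For $|w_1|\le1$ let $\varphi(r)=\beta(\sigma_0+rw_1/\sqrt m,\theta_0)$. For large $n$, this function is defined on an interval of length at least $1$. The first two $\sigma$-derivatives of $g$ are bounded by $C\sqrt m$, so Lemma~\ref{score-lemma} gives $\varphi''=O_*(1)$. Since $\varphi=O_*(e_n)$, Taylor's formula with step $\sqrt{e_n}$ gives
\begin{equation}\label{landau}
\varphi'=O_*(\sqrt{e_n})\quad\text{on the whole interval}.
\end{equation}
For the drift, take a unit vector $w_2$ and put $\dot\mu=\partial_\theta\mu(s,z,\theta)w_2$. Girsanov's theorem gives
\[
\partial_\theta\beta(\alpha)w_2=E_\alpha\Big[g(\alpha)\int_J(b^{-1}\partial_\theta\mu\,w_2)^\top(t,X_t,\alpha)dW_t\Big]-\sqrt\delta\,v^\top\Sigma^{-1}\dot\mu.
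\]
Freeze the integrand at $(s,z)$ and use Lemma~\ref{exp-lemma}. The expectation equals
\[
m^{-1/2}\dot\mu^\top\int_J\zeta_\sigma dt+\sqrt\delta\,v^\top\Sigma^{-1}\dot\mu+O_*(e_n\sqrt\delta).
\]
Since $m^{-1/2}\le\delta^{3/2}$, we get $\partial_\theta\beta=O_*(e_n\sqrt\delta)$. Moving from $\alpha_0$ to $(\sigma,\theta_0)$ and then to $\alpha$ proves the third claim.

(b) Lemma~\ref{exp-lemma} and (\ref{D2}) give
\begin{equation}\label{g-var}
Eg(\alpha_0)^2=\mcd/m+v^\top\Sigma^{-1}v+O_*(e_n),
\end{equation}
because the cross term is $2(m\delta)^{-1/2}v^\top\int\zeta\,dt=O(\delta)$. So it suffices to prove the first claim. By linearity we may treat $w_1$ and $w_2$ separately.

If $w_1=0$, then $w^\top\ell$ is the conditional expectation of $\delta^{-1/2}\int_J(b^{-1}\partial_\theta\mu\,w_2)^\top dW$ given the augmented data. This integral is within $O_*(e_n)$ of $g(\alpha_0)$, which is a function of those data. The claim follows.

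Let $w_2=0$. Computing $\varphi'(0)$ and using (\ref{landau}) and (\ref{D1}), we get
\begin{equation}\label{g-cov}
E[g(\alpha_0)w^\top\ell]=\frac1{2m}E\sum_j\tr\big(B_jS_j(A(\cdot,\tilde X_\cdot))\big)+O_*(e_n)=\mcd/m+O_*(e_n).
\end{equation}
In view of (\ref{g-var}) and (\ref{g-cov}), it remains to prove that
\begin{equation}\label{upper}
E(w^\top\ell)^2\le\mcd/m+O_*(e_n).
\end{equation}
Let $X^\tau$ be the sum of $\tau\phi^\circ$ and the solution with parameter $(\sigma_0+\tau w_1,\theta_0)$, where $\phi^\circ$ is as in (\ref{cutoff}). Since $\phi^\circ\in\mch_J$, the shift changes neither the starting point nor the augmented data of the block. Hence $mE(w^\top\ell)^2$ is the Fisher information for $\tau$ at $0$ in the augmented data of $X^\tau$. This information can only increase if we also reveal $X^\tau$ at the ends of all cells. By the Markov property it is at most $E\sum_H\mathfrak i_H$, where $H$ runs over all cells of $J$ and $\mathfrak i_H$ is the information of $H$ given its starting point $x_H$.

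On $H$, the process $X^\tau$ has the form (\ref{family}) with $\lambda=1$. Let $\mathfrak i_H^0$ be the corresponding information for $\lambda=0$. By Lemma~\ref{score-lemma},
\[
|\mathfrak i_H-\mathfrak i_H^0|\le C(\Lambda_\sigma+\Lambda_\tau)^2\Lambda_\lambda\le C\big(M+\|\dot\phi^\circ\|^2_{L^2(H)}\big)M\sqrt h\,V(x_H).
\]
These errors sum to $O_*(e_nm)$. For $\lambda=0$, the data of the cell are equivalent to the increments over the nonempty sets $I_i^l\cap H$. This family has at most four members more than $\mcp_H$. Lemma~\ref{gauss-lemma}(b) and (c) give
\[
\mathfrak i_H^0\le C+\mci_H(\Sigma)[A-\partial_x\Sigma\,\phi^\circ]+\int_H\big|\Sigma^{-1/2}(\dot\phi^\circ-\partial_x\mu\,\phi^\circ)\big|^2dt,
\]
where, in this display only, the coefficients are evaluated at $(t,x_H)$. Now sum over $H$. The constants contribute $O(m/M)$, and the terms $\mci_H$ with $H\not\subset J^\circ$ contribute $O(\delta m)$. Dropping the bounded function $\partial_x\mu\,\phi^\circ$ and moving the coefficients to $(s,z)$ costs $O_*(e_nm)$. By (\ref{cutoff}), what remains is at most the quantity (\ref{D3}) plus $O(e_nm)$. This proves (\ref{upper}).
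\end{proof}

\subsection{Removal of the bias}

For $(A,v)\in\mca$ and an active block $k$, let $g_k(\alpha)$ and $\beta_k(\alpha)$ be $g(\alpha)$ and $\beta(\alpha)$ with $(x,z)=(\xi_k,Z_k)$. For the other blocks let both be zero. Then $\beta_k(\alpha)=E_k^\alpha g_k(\alpha)$. Put $\kappa_k=1+\chi_k|\xi_k-Z_k|/\sqrt\delta$.

Let $O_k$ be the oscillation of the martingale part of $X$ on $[s_{k-1}-\rho,s_{k-1}]$. On an active block $|\mu(t,X_t,\theta)|\le R+C|X_t-Z_k|$, so $|X_t-Z_k|\le C(O_k+\rho R)$ on this window. Hence, under every $P_\alpha$ and from every position at time $s_{k-1}-\rho$,
\begin{equation}\label{kappa}
\kappa_k=O_L(1).
\end{equation}
Each $\beta_k(\alpha_0)$ is therefore small. However, their sum need not be $o(\sqrt K)$, and they depend on the unobserved $\xi_k$. The next lemma deals with both problems.

\begin{lemma}\label{bias-lemma}
For large $n$ there are a function $U$ of the observations and functions $\Upsilon_k$ of the augmented data of block $k-1$ such that $|\Upsilon_k|\le Ce_n\kappa_k^C$ and
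\begin{equation}\label{U-eq}
U=\sum_k\big(g_k(\alpha_0)-\beta_k(\alpha_0)\big)+\sum_{k\ge2}\big(\Upsilon_k-E_{k-1}\Upsilon_k\big).
\end{equation}
The bounds are uniform over $\mca$.
\end{lemma}

\begin{proof}
For a good block $k$, let $t^l$ be the time at which $Z_k^l$ was observed. Since $\mu$ is Lipschitz in $x$ and $\rho$ is small, the system
\[
y^l(t)=Z_k^l+\int_{t^l}^t\mu^l(r,y(r),\theta_0)dr\qquad(l=1,2)
\]
has a unique solution on $[s_{k-1}-\rho,s_{k-1}]$, by contraction. The vector $\hat\xi_k=y(s_{k-1})$ is a function of the observations. Subtracting this system from (\ref{SDE}) shows that $|\xi_k-\hat\xi_k|\le CO_k$ under $P$, wherever the process is.

Define functions $F_k$ on $\mbbr^2$ backward in $k$, by $F_{\lceil K\rceil}=0$ and
\[
\Upsilon_k=\beta_k(\alpha_0)+F_k(\xi_k)-1_{\{J_k\text{ good}\}}F_k(\hat\xi_k),\qquad
F_{k-1}(x)=E[\Upsilon_k|\xi_{k-1}=x].
\]
They depend on $\Pi_n$ but not on the path. Put
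\[
U=\sum_kg_k(\alpha_0)-\sum_{k:J_k\text{ good}}F_k(\hat\xi_k)-F_1(x_0).
\]
Identity (\ref{U-eq}) holds because the terms $F_k(\xi_k)$ telescope.

It remains to bound $F_k$. Let $b_k=\sup_x|E[\Upsilon_k|X_{s_{k-1}-\rho}=x]|$ and $b_{\lceil K\rceil+1}=0$. The function $F_k$ is the image of a function bounded by $b_{k+1}$ under the transition operator over a time $\delta-\rho\ge\delta/2$. The Bismut--Elworthy--Li formula~\cite{elw-li94} bounds the Lipschitz constant of $x\mapsto E[f(X_{s+t})|X_s=x]$ by $Ct^{-1/2}\sup|f|$ for $t\le1$. Thus $|F_k|\le b_{k+1}$, and $F_k$ is $Cb_{k+1}\delta^{-1/2}$-Lipschitz. If $J_k$ is not good, then $b_k\le b_{k+1}$. If it is good, Proposition~\ref{block-prop}(a) and (\ref{kappa}) give
\[
b_k\le Ce_n+C\sqrt{\rho/\delta}\,b_{k+1}\le Ce_n+b_{k+1}/2.
\]
By induction $b_k\le2Ce_n$ for all $k$, and the bound for $\Upsilon_k$ follows.
\end{proof}

\subsection{Local asymptotic normality}

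\noindent
{\bf Proof of Theorem~\ref{LAN-thm}.}
We begin with the augmented experiment. Proposition~\ref{block-prop}(b), (\ref{kappa}), (\ref{l-bound}), Lemma~\ref{LLN-lemma} and (A6) give
\begin{equation}\label{var-conv}
\frac1K\sum_kE_k[\ell_k\ell_k^\top]\TOP\Gamma,\qquad\frac1{K^2}\sum_kE_k|\ell_k|^4\TOP0.
\end{equation}
Here we let $n\to\infty$ and then $R\to\infty$; the left-hand sides do not depend on $R$. The martingale central limit theorem~\cite[Corollary 3.1]{hal-hey80} gives $\Delta_n^*=K^{-1/2}\sum_k\ell_k\TOD N(0,\Gamma)$.

Fix $u$ and let $\varrho_k=\{q_k(\alpha_0+\epsilon_nu)/q_k(\alpha_0)\}^{1/2}-1$. By Lemma~\ref{score-lemma},
\[
\sum_kE_k\Big(\varrho_k-\frac{u^\top\ell_k}{2\sqrt K}\Big)^2\le C\sum_k\Big(\frac{\omega_k^2}{K^2}+\frac{\omega_k}{KT}\Big)\TOP0.
\]
With (\ref{var-conv}) and Lenglart's inequality, it follows that $\max_k|\varrho_k|\TOP0$, that $\sum\varrho_k^2$ and $\sum E_k\varrho_k^2$ tend to $u^\top\Gamma u/4$, and that $\sum(\varrho_k-E_k\varrho_k)=u^\top\Delta_n^*/2+o_p(1)$. Moreover $E_k\varrho_k=-E_k\varrho_k^2/2$. So the augmented likelihood ratio $\ZZ_n^*=\prod_k(1+\varrho_k)^2$ satisfies
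\begin{equation}\label{aug-LAN}
\log\ZZ_n^*=u^\top\Delta_n^*-\tfrac12u^\top\Gamma u+o_p(1).
\end{equation}

Apply Lemma~\ref{bias-lemma} to the pairs $(A,v)$ of Proposition~\ref{block-prop}(b), with $w$ running through the coordinate vectors. Let $\Delta_n^R$ be the vector of the resulting statistics $U/\sqrt K$. By (\ref{U-eq}), $\Delta_n^R-\Delta_n^*$ is a sum of two martingales. Their predictable variations are at most
\[
\frac1K\sum_k\big\{C_Re_n\kappa_k^C+C(1-\chi_k)\omega_k\big\}\qquad\text{and}\qquad C_Re_n^2,
\]
where the constant in front of $\omega_k$ is free of $R$. Hence $\Delta_n^R-\Delta_n^*=o_R(1)$. If $R_n\to\infty$ slowly enough, then $\Delta_n=\Delta_n^{R_n}$ is a function of the observations and $\Delta_n-\Delta_n^*\TOP0$.

Let $\tilde\ZZ_n=\exp(u^\top\Delta_n-u^\top\Gamma u/2)$. The variables $\ZZ_n^*$ have mean one and converge in law to a variable of mean one, so they are uniformly integrable. Therefore $\limsup_nE|\ZZ_n^*-\tilde\ZZ_n\wedge L|\to0$ as $L\to\infty$. Since $\ZZ_n(u)$ is the conditional expectation of $\ZZ_n^*$ given the observations,
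\[
E|\ZZ_n(u)-\ZZ_n^*|\le2E|\ZZ_n^*-\tilde\ZZ_n\wedge L|.
\]
The left-hand side thus tends to zero, and (\ref{aug-LAN}) completes the proof. \qed

\subsection{Consistency of $\hat\alpha_n$}\label{consis-subsection}

The bound (\ref{l-bound}) holds at every $\alpha$. By Burkholder's inequality and Lemma~\ref{moment-lemma}, the score of the whole augmented experiment, multiplied by $\epsilon_n$, has $L^p(P_\alpha)$-norm at most $C_p(1+N((0,T])/n)^{1/2}$. By Lemma~\ref{score-lemma}, this bounds the $L^p$-Lipschitz constant in $u$ of the $p$th root of the augmented density. By Minkowski's inequality, integrating out the unobserved variables does not increase this constant. Hence, for $p\ge2$,
\begin{equation}\label{incr}
E\big[|\ZZ_n(u)^{1/p}-\ZZ_n(u')^{1/p}|^p\,\big|\,\Pi_n\big]\le C_p\big(1+N((0,T])/n\big)^{p/2}|u-u'|^p.
\end{equation}
By Kolmogorov's criterion, $L_n$ has a continuous version.

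\begin{lemma}\label{tail-lemma}
Assume (A1)--(A7). For every $\eta>0$ there are events $\Omega_n\subset\{N((0,T])\le(\nu_0+1)n\}$, determined by the observations, such that $\liminf_nP(\Omega_n)\ge1-\eta$ and
\[
E[\ZZ_n(u)^{1/2}1_{\Omega_n}]\le C_p|u|^{-p}
\]
for every $p$, all large $n$, and all $u\ne0$ with $\alpha=\alpha_0+\epsilon_nu\in\bar\Theta$.
\end{lemma}

\begin{proof}
We have $D=D(\alpha)=|u|/\sqrt K$. The pair
\[
A_\alpha=\frac{\sqrt m}D\big(\Sigma(\cdot,\sigma)-\Sigma(\cdot,\sigma_0)\big),\qquad
v_\alpha=\frac{\sqrt\delta}D\big(\mu(\cdot,\theta)-\mu(\cdot,\theta_0)\big)
\]
belongs to $\mca$. Form $g_k$, $\beta_k$ and $U$ with this pair. The quantity $\mathsf s(\alpha)=(KD)^{-1}\sum_k(g_k(\alpha_0)-g_k(\alpha))$ is a function of the observations. Let
\[
\Omega_n=\{N((0,T])\le(\nu_0+1)n\}\cap\{\mathsf s(\alpha)\ge c_3/2\text{ for all }\alpha\ne\alpha_0\}.
\]

We first bound $P(\Omega_n)$. By (\ref{g-def}) and (\ref{D1}), on an active block
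\[
\big|D^{-1}(g_k(\alpha_0)-g_k(\alpha))-\mcq_k[A_\alpha,v_\alpha]\big|\le C_R\Big(e_n+\sup_{J_k}|X_t-Z_k|\Big).
\]
Lemma~\ref{LLN-lemma} then gives $\sup_\alpha|\mathsf s(\alpha)-\bar\mcq_T[A_\alpha,v_\alpha]|=o_R(1)$. The quotient $(\Sigma(\cdot,\sigma)-\Sigma(\cdot,\sigma_0))/|\sigma-\sigma_0|$ is Lipschitz in the polar coordinates of $\sigma-\sigma_0$, uniformly in $(t,x)$. The same holds for the corresponding quotient of $\mu/V$. Apply (A7) on finite nets of these polar coordinates, separately for $\sigma$ and $\theta$. This gives $\inf_\alpha\bar\mcq_T[A_\alpha,v_\alpha]\ge3c_3/4$ with probability tending to one. We can therefore fix $R$ so that $\liminf_nP(\Omega_n)\ge1-\eta$.

Now condition on a scheme with $N((0,T])\le(\nu_0+1)n$. Under $P$, (\ref{U-eq}) and Burkholder's inequality give $U=O_L(\sqrt K)$. Under $P_\alpha$ we rewrite (\ref{U-eq}) as
\begin{align*}
U={}&KD\,\mathsf s(\alpha)+\sum_k\big(g_k(\alpha)-\beta_k(\alpha)\big)+\sum_k\big(\Upsilon_k-E_{k-1}^\alpha\Upsilon_k\big)\\
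&+\sum_k\big(\beta_k(\alpha)-\beta_k(\alpha_0)\big)+\sum_k\big(E_{k-1}^\alpha\Upsilon_k-E_{k-1}\Upsilon_k\big).
\end{align*}
The two sums in the first line are martingales of size $O_L(\sqrt K)$. By Proposition~\ref{block-prop}(a), the third sum is bounded in modulus by $Ce_n(1\wedge D)\sum_k\kappa_k^C$. By (\ref{kappa}) and Burkholder's inequality, $\s\um_k\kappa_k^C\le CK+O_L(\sqrt K)$. For the last sum, (\ref{kappa}) gives $E_{k-1}^{\alpha'}\Upsilon_k^2\le Ce_n^2$ for every $\alpha'$. Lemma~\ref{score-lemma}, applied along the segment from $\alpha_0$ to $\alpha$, bounds that sum in modulus by
\[
Ce_n\sum_k\Big\{\sqrt{N_k+1}\,|\sigma-\sigma_0|+\sqrt\delta\,V(\xi_k)|\theta-\theta_0|\Big\}\le Ce_nKD+O_L(\sqrt K).
\]
The last step uses Lemma~\ref{moment-lemma} and the boundedness of $\Theta_2$. Since $KD=\sqrt K|u|$, we obtain, for large $n$,
\[
U/\sqrt K\ge c_3|u|/3-O_L(1)\qquad\text{on $\Omega_n$, under $P_\alpha$}.
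\]
Let $\Omega'=\{U/\sqrt K>c_3|u|/6\}$. By Markov's inequality, $P(\Omega_n\cap\Omega')$ and $P_\alpha(\Omega_n\setminus\Omega')$ are both at most $C_p|u|^{-2p}$. Since these events are determined by the observations, the Cauchy--Schwarz inequality gives
\[
E[\ZZ_n(u)^{1/2}1_{\Omega_n}]\le P(\Omega_n\cap\Omega')^{1/2}+P_\alpha(\Omega_n\setminus\Omega')^{1/2}\le C_p|u|^{-p}.\qedhere
\]
\end{proof}

\begin{proposition}\label{tight-prop}
Under (A1)--(A7), the sequence $\hat u_n=\epsilon_n^{-1}(\hat\alpha_n-\alpha_0)$ is tight.
\end{proposition}

\begin{proof}
Let $d=d_1+d_2$ and $p=2d+2$. For $j\ge1$, split the part of $\epsilon_n^{-1}(\bar\Theta-\alpha_0)$ on which $j\le|u|<j+1$ into at most $Cj^{2d}$ sets of diameter at most $1/j$. Since $p>d$, (\ref{incr}) and chaining~\cite[Corollary 2.2.5]{vaa-wel96} show that the oscillation of $\ZZ_n^{1/p}1_{\Omega_n}$ on each set has $L^p$-norm at most $C/j$. At any fixed point of the set, Lemma~\ref{tail-lemma} gives $P(\ZZ_n^{1/p}1_{\Omega_n}\ge1/2)\le Cj^{-p}$. So the supremum of $\ZZ_n1_{\Omega_n}$ over the set reaches $1$ with probability at most $Cj^{-p}$. Because $\ZZ_n(\hat u_n)\ge1$, for every positive integer $L$ we obtain
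\[
\limsup_nP(|\hat u_n|\ge L)\le\eta+C\sum_{j\ge L}j^{-2}.
\]
Let $L\to\infty$ and then $\eta\to0$.
\end{proof}

\subsection{Asymptotic normality of $\hat\alpha_n$}

\noindent
{\bf Proof of Theorem~\ref{main-thm}.}
Apply (A7) at $\alpha_0+rw$ and divide by $r^2$. By (A1), the left-hand side then differs from the quantity in (A6) by at most $CrT^{-1}\int_0^TV(X_t)^2dt$. Letting $T\to\infty$ and then $r\to0$ gives $w^\top\Gamma w\ge c_3|w|^2$.

By (\ref{incr}), the processes $\ZZ_n^{1/p}$ are tight in the space of continuous functions on any ball. The expansion in Theorem~\ref{LAN-thm} therefore holds uniformly on balls. Its quadratic part equals
\[
\tfrac12\Delta_n^\top\Gamma^{-1}\Delta_n-\tfrac12(u-\Gamma^{-1}\Delta_n)^\top\Gamma(u-\Gamma^{-1}\Delta_n).
\]
Both $\hat u_n$ and $\Gamma^{-1}\Delta_n$ are tight, and $\ZZ_n(\hat u_n)\ge\ZZ_n(\Gamma^{-1}\Delta_n)$ with probability tending to one. Hence $\hat u_n=\Gamma^{-1}\Delta_n+o_p(1)\TOD N(0,\Gamma^{-1})$. \qed

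\subsection{Proofs of the results in Section~\ref{suff-subsection}}

\noindent
{\bf Proof of Proposition~\ref{lower-prop}.}
The evaluation of (\ref{D2}) involves only the scheme and is valid for every triple in $\mcc_R$. All terms of (\ref{D2}) are nonnegative. Keeping only the mixed cells, we get $\mcd\ge\sum_{j\text{ mixed}}\mci_{\mcp_j}(\Sigma)[A]-O(e_nm)$.

Let $G_j$ be the off-diagonal block of $S_j(A^\circ)$, of size $M_1\times M_2$. Since $\|G_j\|\le1$, we have $|G_j|^2\le M_1\wedge M_2$. Therefore
\[
2c_2^2\,\mci_{\mcp_j}(\Sigma)[A]\ge|S_j(A)|^2=A_{11}^2M_1+A_{22}^2M_2+2A_{12}^2|G_j|^2\ge|A|^2|G_j|^2.
\]
Now $|G_j|^2=\mci_{\mcp_j}(\Id)[A^\circ]$, and this quantity vanishes on cells that are not mixed. Its sum over $j$ is $\mci_J(\Id)[A^\circ]+O(e_nm)$. Sum over the good blocks, divide by $n$, and use (\ref{block-conv}). \qed

\medskip
\noindent
{\bf Proof of Proposition~\ref{iff-prop}.}
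Assume (\ref{near}). Let $\phi$ be the maximizer on each $J_k$, extended by zero outside $[0,T]$. By Lemma~\ref{var-lemma} and (\ref{UI}), $\phi$ is bounded, $\int|\dot\phi|^2=O_p(n)$, and $\sum_k\mcl_{J_k}\le C\sum_l\sum_{t\in\Pi^l}|\phi^{l'}(t)|$.

Discard the points counted in (\ref{near}), and all but $L$ of the points in each interval $((j-1)h,jh]$. The discarded points contribute $o_p(n)$ as $n\to\infty$ and then $L\to\infty$. A remaining point satisfies
\[
\phi^{l'}(t)^2\le\epsilon\sqrt h\int_{|r-t|\le\epsilon\sqrt h}|\dot\phi(r)|^2dr.
\]
Each $r$ lies within $\epsilon\sqrt h$ of at most $L(2\epsilon h^{-1/2}+2)$ remaining points. By the Cauchy--Schwarz inequality, these points contribute at most $\epsilon\sqrt L\,O_p(n)$. Letting $\epsilon\to0$ and then $L\to\infty$ gives $\mcl=0$.

Conversely, take $\Sigma=A=\Id$, $\gamma=(1,1)$ and $\delta=1$. Let $d(t)$ be the distance from $t$ to the union of $\Pi^{l'}$ and the integers. For $\vartheta\in(0,1)$, insert $\phi^l=0$ and $\phi^{l'}=\vartheta\min(1,d/(\epsilon\sqrt h))$ into (\ref{L-def}). This gives
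\[
\frac1n\sum_k\mcl_{J_k}\ge\frac\vartheta{2n}\#\{t\in\Pi^l:d(t)>\epsilon\sqrt h\}-\frac{\vartheta^2}{\epsilon^2}.
\]
By (\ref{UI}), only $o_p(n)$ observations lie within $\epsilon\sqrt h$ of an integer. If the left-hand side tends to zero, divide by $\vartheta$ and let $\vartheta\to0$ to obtain (\ref{near}). \qed

\medskip
\noindent
{\bf Proof of Proposition~\ref{stat-prop}.}
The counts in unit intervals are identically distributed and integrable, which gives (\ref{UI}). By ergodicity, all gaps of $\mathcal N^1$ and $\mathcal N^2$ are finite. Stationarity and dominated convergence then give (A4) and (\ref{near}), so $\mcl=0$.

The form $\mci_J$ does not change when time is rescaled. Let $F(s,t)$ be its value on $(s,t]$ for the unscaled processes. By Lemma~\ref{gauss-lemma}, $F$ is superadditive and bounded by a multiple of the number of points. By Kingman's theorem~\cite{kin68} and Lemma~\ref{gauss-lemma}(b), $F(0,t)/t$ converges in $L^1$ to a limit that is invariant under all shifts. The limit is therefore constant and equals $\sup_tEF(0,t)/t$. Stationarity now gives (\ref{A5-I}). Finally $\nu_1>0$, because for large $t$ the interval $(0,t]$ contains overlapping observation intervals of the two components with positive probability. \qed

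\medskip
\noindent
{\bf Proof of Proposition~\ref{gap-prop}.}
Assumption (A4) is clear. There are $o(n)$ periods, so Lemma~\ref{gauss-lemma}(b) lets us remove the long intervals of $X^2$. What remains is synchronous sampling outside the gaps and sampling of $X^1$ alone inside them. This gives $\mci$ and $\nu_1$.

Since $\mcl_J$ increases with $J$, it suffices to consider windows made of whole periods. Replacing $\phi$ by its linear interpolation on $h\mathbb Z$ leaves the sum in (\ref{L-def}) unchanged and does not increase the energy. So $\phi^1=0$, and the problem splits over the gaps. If $\gamma_1=0$, the maximum is zero. Otherwise, on one gap, (\ref{EL}) says that $r_i=a_1-\gamma_1\phi^2(ih)$ satisfies
\[
r_{i+1}-2r_i+r_{i-1}=\frac{h\gamma_1^2\det\Sigma}{2\Sigma_{11}}\,r_i,\qquad r_0=r_{q_n}=a_1.
\]
Hence $r_i=a_1\cosh(\vartheta_n(i-q_n/2))/\cosh(\vartheta_nq_n/2)$, where $2(\cosh\vartheta_n-1)=h\gamma_1^2\det\Sigma/(2\Sigma_{11})$. We have $\vartheta_n\to0$ and $\vartheta_nq_n/2\to\varkappa$. By Lemma~\ref{var-lemma}, the gap contributes
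\[
\frac{a_1}2\sum_i(a_1-r_i)=\frac{q_na_1^2}2\Big(1-\frac{\tanh\varkappa}\varkappa+o(1)\Big).
\]
There is one gap for every $q_n'$ steps, which gives $\mcl$. \qed

\medskip
\noindent
{\bf Proof of Corollary~\ref{cor}.}
We may take $V=C(1+|x|)$. It\^o's formula gives $E_\alpha[|X_t|^2|X_0=x]\le e^{-t/C}|x|^2+C$, and (A2) follows. The process is elliptic and positive recurrent, so it obeys the ergodic theorem~\cite[Chapter 4]{kha12}, and $\pi$ has a density and all moments. This gives (A3) and (A6). Together with Proposition~\ref{lower-prop}, it also gives (A7). The formula for $\Gamma_1$ follows from Proposition~\ref{gap-prop}. \qed

\begin{small}
\begin{thebibliography}{99}
\bibitem{che26} Y.~Cheng. Filter stability and local asymptotic normality for hidden switching diffusions. arXiv:2612.21780, 2026.
\bibitem{elw-li94} K.~D. Elworthy and X.-M. Li. Formulae for the derivatives of heat semigroups. {\em J. Funct. Anal.}, 125:252--286, 1994.
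\bibitem{fos-nel96} D.~P. Foster and D.~B. Nelson. Continuous record asymptotics for rolling sample variance estimators. {\em Econometrica}, 64:139--174, 1996.
\bibitem{glo-gob08} A.~Gloter and E.~Gobet. LAMN property for hidden processes: the case of integrated diffusions. {\em Ann. Inst. H. Poincar\'e Probab. Statist.}, 44:104--128, 2008.
\bibitem{gob02} E.~Gobet. LAN property for ergodic diffusions with discrete observations. {\em Ann. Inst. H. Poincar\'e Probab. Statist.}, 38:711--737, 2002.
\bibitem{gor69} M.~I. Gordin. The central limit theorem for stationary processes. {\em Soviet Math. Dokl.}, 10:1174--1176, 1969.
\bibitem{hal-hey80} P.~Hall and C.~C. Heyde. {\em Martingale Limit Theory and Its Application}. Academic Press, 1980.
\bibitem{hay-yos05} T.~Hayashi and N.~Yoshida. On covariance estimation of non-synchronously observed diffusion processes. {\em Bernoulli}, 11:359--379, 2005.
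\bibitem{hof02} M.~Hoffmann. Rate of convergence for parametric estimation in a stochastic volatility model. {\em Stochastic Process. Appl.}, 97:147--170, 2002.
\bibitem{ibr-has81} I.~A. Ibragimov and R.~Z. Has'minski\u{\i}. {\em Statistical Estimation: Asymptotic Theory}. Springer, 1981.
\bibitem{kes97} M.~Kessler. Estimation of an ergodic diffusion from discrete observations. {\em Scand. J. Statist.}, 24:211--229, 1997.
\bibitem{kha12} R.~Khasminskii. {\em Stochastic Stability of Differential Equations}. Springer, 2nd edition, 2012.
\bibitem{kin68} J.~F.~C. Kingman. The ergodic theory of subadditive stochastic processes. {\em J. Roy. Statist. Soc. Ser. B}, 30:499--510, 1968.
\bibitem{lec-yan88} L.~Le Cam and G.~L. Yang. On the preservation of local asymptotic normality under information loss. {\em Ann. Statist.}, 16:483--520, 1988.
\bibitem{mal-man02} P.~Malliavin and M.~E. Mancino. Fourier series method for measurement of multivariate volatilities. {\em Finance Stoch.}, 6:49--61, 2002.
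\bibitem{ngu26} D.~Nguyen. Exact and approximate maximum likelihood estimation for multivariate diffusions under high-frequency sampling. arXiv:2611.22675, 2026.
\bibitem{nua06} D.~Nualart. {\em The Malliavin Calculus and Related Topics}. Springer, 2nd edition, 2006.
\bibitem{ogi15} T.~Ogihara. Local asymptotic mixed normality property for nonsynchronously observed diffusion processes. {\em Bernoulli}, 21:2024--2072, 2015.
\bibitem{ogi22} T.~Ogihara. Asymptotically efficient estimation for diffusion processes with nonsynchronous observations. arXiv:2207.00180, 2022. Our references follow the numbering of this version.
\bibitem{ogi-ueh26} T.~Ogihara and Y.~Uehara. Gaussian quasi-likelihood estimation for nonsynchronously observed L\'evy processes. arXiv:2611.25329, 2026.
\bibitem{ogi-uen25} T.~Ogihara and F.~Ueno. Asymptotically uniformly most powerful tests for diffusion processes with nonsynchronous observations. arXiv:2503.18400, 2025.
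\bibitem{ogi-yos14} T.~Ogihara and N.~Yoshida. Quasi-likelihood analysis for nonsynchronously observed diffusion processes. {\em Stochastic Process. Appl.}, 124:2954--3008, 2014.
\bibitem{uch-yos12} M.~Uchida and N.~Yoshida. Adaptive estimation of an ergodic diffusion process based on sampled data. {\em Stochastic Process. Appl.}, 122:2885--2924, 2012.
\bibitem{vaa-wel96} A.~W. van der Vaart and J.~A. Wellner. {\em Weak Convergence and Empirical Processes}. Springer, 1996.
\bibitem{yos92} N.~Yoshida. Estimation for diffusion processes from discrete observation. {\em J. Multivariate Anal.}, 41:220--242, 1992.
\end{thebibliography}
\end{small}

\appendix
\section{Appendix}

\noindent
{\bf Proof of Lemma~\ref{score-lemma}.}

\emph{Step 1: one transition.}
Start (\ref{family}) from $y$ at time $t$ and run it for a time $\Delta'\le\Delta$. The process $\Xi_r=(X_{t+r\Delta'}-y)/\sqrt{\Delta'}$, $0\le r\le1$, solves
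\[
d\Xi=\sqrt{\Delta'}\{\mu(\cdot,\bar X,\theta)+\tau\dot\phi\}dr+b(\cdot,\bar X,\sigma)dW',\qquad
\bar X=x+\lambda(y-x+\sqrt{\Delta'}\,\Xi)-\tau\phi,
\]
with a rescaled Wiener process $W'$. Put $\bar V=V(x)+|y-x|$ and
\[
\mathsf e_\sigma=1,\quad\mathsf e_\theta=\sqrt{\Delta'}\,\bar V,\quad\mathsf e_\lambda=|y-x|+\sqrt{\Delta'}\,\bar V,\quad\mathsf e_\tau=\sup|\phi|+\|\dot\phi\|_{L^2(t,t+\Delta')}.
\]
Define $\mathsf e_{ab}$ from these numbers in the same way as $\Lambda_{ab}$. We say that a process has size $c$ if each of its Malliavin--Sobolev norms $\|\cdot\|_{k,p}$ is at most $C_{k,p}c$, uniformly in $r$.

The diffusion coefficient of $\Xi$ is bounded and uniformly elliptic, and the space derivatives of both coefficients are bounded uniformly in $x$, $y$ and $\Delta'$. The standard estimates~\cite[Sections 2.2 and 2.3]{nua06} therefore give the following facts. The Malliavin derivative $D\Xi$ has size $1$. The inverse of the Malliavin matrix of $\Xi_1$ has bounded moments of all orders. By (A1), $\Xi$ is $C^2$ in the parameters in every Sobolev norm. Each parameter derivative solves the linearized equation with a forcing term, and by the Burkholder and Gronwall inequalities it has the size of that term.

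Let $\tau=0$. The process $y-x+\sqrt{\Delta'}\,\Xi$ has size $\mathsf e_\lambda$, and $\partial_\theta^j\mu(\cdot,\bar X,\theta)$ has size $\bar V$. The forcing terms for the first derivatives are
\begin{align*}
\sigma:&\quad\partial_\sigma b\,dW',\qquad\qquad\theta:\quad\sqrt{\Delta'}\,\partial_\theta\mu\,dr,\\
\lambda:&\quad\big(\sqrt{\Delta'}\,\partial_x\mu\,dr+\partial_xb\,dW'\big)(y-x+\sqrt{\Delta'}\,\Xi),\\
\tau:&\quad\sqrt{\Delta'}\,\dot\phi\,dr-\big(\sqrt{\Delta'}\,\partial_x\mu\,dr+\partial_xb\,dW'\big)\phi.
\end{align*}
Since $\int_0^1\sqrt{\Delta'}|\dot\phi|dr\le\mathsf e_\tau$, both $\partial_a\Xi$ and $\partial_a\bar X$ have size $\mathsf e_a$.

In the equation for $\partial_a\partial_b\Xi$, one forcing term is $\sqrt{\Delta'}\,\partial_\theta^2\mu\,dr$. It occurs only if both $a$ and $b$ belong to $\theta$, and it has size $\mathsf e_\theta$. Up to exchanging $a$ and $b$, every other forcing term is a factor of size $1$ times one of
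\[
\partial_a\bar X\,\partial_b\bar X,\qquad1_{\{a,b\in\sigma\}},\qquad1_{\{a\in\sigma\}}\partial_b\bar X,\qquad1_{\{a\in\theta\}}\sqrt{\Delta'}\,\partial_b\bar X,\qquad1_{\{a=\lambda\}}\sqrt{\Delta'}\,\partial_b\Xi.
\]
These have size $\mathsf e_a\mathsf e_b$, because $\sqrt{\Delta'}\le\mathsf e_\theta\wedge\mathsf e_\lambda$. So $\partial_a\partial_b\Xi$ has size $\mathsf e_{ab}$.

The integration by parts formula~\cite[Proposition 2.1.4]{nua06} states that $E[\partial_if(\Xi_1)F]=E[f(\Xi_1)H_i(F)]$. Here $H_i(F)$ is the Skorohod integral of $F$ times the $i$th component of $\mathsf M^{-1}D\Xi_1$, and $\mathsf M$ is the Malliavin matrix. Thus $H_i(F)$ has the same size as $F$. Applying the formula once or twice, we get, for $f\in C_b^\infty$,
\[
\partial_aEf(\Xi_1)=E[f(\Xi_1)H^a],\qquad\partial_a\partial_bEf(\Xi_1)=E[f(\Xi_1)H^{ab}],
\]
with weights of sizes $\mathsf e_a$ and $\mathsf e_{ab}$. The same formula shows that the characteristic function of $\Xi_1$ and its first two parameter derivatives decay rapidly, locally uniformly in the parameters. By Fourier inversion, the transition density $\mathsf p$ is pointwise $C^2$ in the parameters. Moreover $\partial_a\mathsf p=\mathsf p\,E[H^a|\Xi_1]$ and $\partial_a\partial_b\mathsf p=\mathsf p\,E[H^{ab}|\Xi_1]$. So $\partial_a\mathsf p/\mathsf p$ and $\partial_a\partial_b\mathsf p/\mathsf p$ are centered and have $L^p$-norms at most $C_p\mathsf e_a$ and $C_p\mathsf e_{ab}$.

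\emph{Step 2: several transitions.}
Suppose first that both coordinates are recorded at each of the times. Then $q=\prod_i\mathsf p_i$. With $\pi_{i,a}=\partial_a\mathsf p_i/\mathsf p_i$ and $\pi_{i,ab}=\partial_a\partial_b\mathsf p_i/\mathsf p_i$,
\[
\frac{\partial_aq}q=\sum_i\pi_{i,a},\qquad
\frac{\partial_a\partial_bq}q=\sum_i\pi_{i,a}\sum_i\pi_{i,b}-\sum_i\pi_{i,a}\pi_{i,b}+\sum_i\pi_{i,ab}.
\]
Both $\pi_{i,a}$ and $\pi_{i,ab}$ are martingale differences. Since $\sup_J|X_t-x|=O_L(\sqrt\Delta\,V(x))$, the sizes $\mathsf e_{i,a}$ of the successive transitions satisfy $\sum_i\|\mathsf e_{i,a}\|_{L^p}^2\le C_p\Lambda_a^2$. The Burkholder and H\"older inequalities give the two bounds of the lemma. For $\tau$ in a bounded set, the same bounds hold with constants that depend on $\phi$. They imply uniform integrability of the derivatives, so $q$ is $C^2$ in $L^1$ by the theorems of Scheff\'e and Vitali.

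Dropping coordinates is a bounded linear map on $L^1$, and it replaces the two ratios by their conditional expectations. The bounds therefore hold in general.

\emph{Step 3: roots of the density.}
Along a segment, $q$ and $\partial_aq$ have versions that are absolutely continuous in the parameter at almost every point. For $\epsilon>0$,
\[
\big|\partial_b(q+\epsilon)^{1/p}\big|\le\frac{q^{1/p}}p\Big|\frac{\partial_bq}q\Big|,\qquad
\Big|\partial_b\frac{\partial_aq}{\sqrt{q+\epsilon}}\Big|\le\sqrt q\,\Big(\Big|\frac{\partial_a\partial_bq}q\Big|+\Big|\frac{\partial_aq}q\Big|\Big|\frac{\partial_bq}q\Big|\Big).
\]
Integrate along the segment and let $\epsilon\to0$. Dominated convergence and Step 2 give the remaining claims. \qed

\end{document}
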